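\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Particle-wise exponential turnpike property and its optimal rate for first-order mean-field control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of first-order interacting particle systems and of their mean-field equation. The interaction kernel is Lipschitz, and the running cost is convex in the control and bounded above and below by quadratic functions. For unconstrained controls, we show that every particle approaches the turnpike exponentially fast, uniformly in the horizon and in the number of particles. This gives the turnpike property in $\W_p$ for all $1\le p\le\infty$. For bounded initial data and coefficients that are smooth near the turnpike, we determine the optimal rate, which does not depend on the interaction. For feedback controls with a large prescribed Lipschitz bound, a particle-wise estimate with the optimal rate holds for quadratic costs, bounded initial data and a class of smooth radial kernels. For such controls and general costs, uniform particle-wise decay can fail.
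\end{abstract}

\noindent\textbf{Keywords:} Exponential turnpike property, particle systems, mean-field control, optimal decay rate

\noindent\textbf{AMS subject classification:} 49N80, 93C20, 35Q89, 93D23

\section{Introduction}

An optimal control problem has the exponential turnpike property if, over long horizons, its solutions are exponentially close to an optimal steady state away from the ends of the time interval. We refer to \cite{TZ} for the local nonlinear theory and to \cite{TZsurvey} for a survey.

We consider $N$ interacting particles that are steered towards a target $\bar x$, and the associated mean-field equation. Such models describe swarms, crowds and opinions. In these applications it matters whether all agents reach the target. A mean-square estimate does not settle this uniformly in $N$. It bounds a single particle only up to a factor $\sqrt N$, and it gives no bound on the support of the mean-field density.

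Gugat, Herty and Segala \cite{GHS} proved an integral turnpike property for these problems. Herty and Zhou \cite[Theorems 4.3--4.5]{HZ} improved it to exponential decay of the second moments of the state and the control, and treated alignment and hydrodynamic models in \cite{HZ2}. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} allow much more general dynamics and stationary measures. Their estimates are also of mean-square type, and they require twice differentiable data, second-order conditions and a smallness assumption. Linear-quadratic problems and displacement monotone games are studied in \cite{BJ} and \cite{CZ}.

Our starting point is \cite{HZ}, and we add three results.

(1) For unconstrained controls, which are the class used in \cite{BCST}, every optimal solution satisfies
\[
|x_i(t)-\bar x|+|u_i(t)|\le Ce^{-\alpha t}\Big(|x_i(0)-\bar x|+\frac1N\sum_{j=1}^N|x_j(0)-\bar x|\Big)\qquad\text{for every }i.
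\]
The constants do not depend on $N$, the horizon or the initial data, and the same estimate holds for the mean-field problem. We assume a Lipschitz kernel and a continuous cost that is convex in the control and obeys global two-sided quadratic bounds. No differentiability or smallness is needed. Averaging the square over $i$ gives an estimate of the form proved in \cite{HZ}. We also obtain decay in every $\W_p$, and in particular exponential shrinking of the support.

(2) If the coefficients are also smooth near the turnpike and the initial data lie in a ball of any given radius, we find the optimal rate. It depends only on the Hessians of the cost. For the cost $|x-\bar x|^2+\gamma|u|^2$ it is $\gamma^{-1/2}$, whatever the kernel. In comparison, the rate produced by the proof in \cite{HZ} is $O(C_P^{-3})$ when the Lipschitz constant $C_P$ of the kernel is large.

(3) In \cite{HZ} the controls are feedbacks with a prescribed Lipschitz bound. If this bound is large, we prove particle-wise decay with the optimal rate in that class too, for the model problem of \cite{GHS} with a smooth radial kernel of any strength. Some such structure is needed: we construct a cost for which uniform particle-wise decay fails however large the bound is.

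The main tool is a cheap control inequality for an arbitrary small or large part of the population. We redirect that part and let the other particles keep their paths, at the price of a small correction of their controls. The passage from cheap control to exponential decay, and the use of a time dilation to bound the control, follow \cite{HZ} and go back to Esteve-Yag\"ue, Geshkovski, Pighin and Zuazua, see \cite{EGPZ}. We also use three classical devices: a truncation of Calder\'on--Zygmund type, Campanato's comparison with a quadratic problem \cite{Giusti}, and invariant cones. The Riccati description of the local rate is standard \cite{TZ}.

Section~\ref{s2} formulates the problems and Section~\ref{s3} contains the cheap control inequalities. Unconstrained controls are treated in Section~\ref{s4} and Lipschitz feedbacks in Section~\ref{s5}, with two proofs placed in the appendices. The main results are Theorems~\ref{thm-main}, \ref{thm-rate} and \ref{thm-F}.

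\section{Preliminaries}\label{s2}

For given initial positions in $\R^d$, the particle problem $\Q_N$ is
\begin{equation}\label{QN}
\min\ \frac1N\sum_{i=1}^N\int_0^T L(x_i)+\Psi(u_i)\,dt,\qquad
\dot x_i=\frac1N\sum_{j=1}^NP(x_i-x_j)+u_i,
\end{equation}
with $u_i\in L^2(0,T;\R^d)$. For given $\mu_0\in P_2(\R^d)$, the mean-field problem $\Q_\infty$ is
\begin{equation}\label{Qinf}
\min\ \int_0^T\!\!\int L(x)+\Psi(u(t,x))\,d\mu_t\,dt,\qquad
\partial_t\mu+\nabla\cdot\big((P*\mu+u)\mu\big)=0.
\end{equation}
The minimum is taken over distributional solutions with $\mu\in C([0,T];P_2(\R^d))$ and Borel $u\in L^2(d\mu_t\,dt)$.

Following \cite{FS,HZ}, let $\F$ be the set of Carath\'eodory fields with
\[
|u(t,0)|+\operatorname{Lip}u(t,\cdot)\le C_B\qquad\text{for a.e. }t.
\]
For $N\le\infty$, we write $\Q_N^\F$ for the problem restricted to $u\in\F$, with $u_i=u(t,x_i)$ if $N$ is finite.

\begin{assumption}\label{ass1}
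\begin{itemize}
\item[(i)] $L$ is continuous and $\Psi$ is convex.
\item[(ii)] There are $C_D,C_L,C_\Psi>0$ such that, for all $x,u\in\R^d$,
\[
C_D|x-\bar x|^2\le L(x)\le C_L|x-\bar x|^2,\qquad C_D|u|^2\le\Psi(u)\le C_\Psi|u|^2.
\]
\item[(iii)] $P(0)=0$ and $P$ is Lipschitz with constant $C_P$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (i) belongs to the existence theory of \cite{FS}, on which \cite{GHS,HZ} rely. The lower bounds in (ii) are the pointwise form of strict dissipativity. In \cite{HZ} the upper bounds are stated on a ball and applied along all comparison trajectories. We assume them globally.
\end{remark}

Assumption~\ref{ass1} is in force throughout. We translate the coordinates so that $\bar x=0$, and restore $\bar x$ in the theorems. After the translation, $u(t,0)$ in the definition of $\F$ becomes $u(t,-\bar x)$. We put $\ell(x,u)=L(x)+\Psi(u)$.

We treat $\Q_N$ and $\Q_\infty$ together in Lagrangian form. Let $(\Omega,\PP)$ be $\{1,\dots,N\}$ with the uniform measure, or an atomless probability space if $N=\infty$. An \emph{ensemble} is an element $X\in L^2(\Omega;H^1(0,T;\R^d))$. Its law, control and cost are
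\[
\mu_t=\operatorname{Law}(X_t),\qquad U_t=\dot X_t-(P*\mu_t)(X_t),\qquad J(X)=\E\int_0^T\ell(X_t,U_t)\,dt.
\]
It is \emph{optimal} if it minimizes $J$ among the ensembles on $\Omega$ with the same $X_0$. For finite $N$ this is exactly $\Q_N$, and ``almost surely'' means ``for every particle''. The next lemma is standard, see \cite{CLOS} for general results of this kind.

\begin{lemma}\label{lem-rep}
The problem $\Q_N$ has a solution for every $N\le\infty$. The value of $\Q_\infty$ is the infimum of $J$ over all ensembles with initial law $\mu_0$. Every solution $(\mu,u)$ of $\Q_\infty$ is represented by an optimal ensemble with laws $\mu_t$ and $U_t=u(t,X_t)$.
\end{lemma}

\begin{proof}
An ensemble gives an admissible pair for \eqref{Qinf} through $u(t,x)=\E[U_t\,|\,X_t=x]$. By Jensen's inequality its cost is at most $J(X)$. Conversely, by the superposition principle \cite[Theorem 8.2.1]{AGS}, a narrowly continuous solution of a continuity equation with velocity in $L^2(d\mu_t\,dt)$ consists of the marginals of a probability measure on integral curves. Thus every admissible pair is represented by an ensemble with the same cost. Taking the product with $[0,1]$ makes the space atomless. This proves the last two claims.

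A minimizing sequence $X^n$ is bounded in $L^2(\Omega;H^1)$, so its laws are tight on $C([0,T];\R^d)$. Pass to a subsequence and, if $N=\infty$, to a Skorokhod representation. Then $X^n\to X$ almost surely and in $L^1(\Omega;C([0,T];\R^d))$, and $U^n\rightharpoonup U$ in $L^2$. Fatou's lemma and the convexity of $\Psi$ show that $X$ is a minimizer.
\end{proof}

Minimizers need not be unique, and our results apply to all of them. If $Y,Y'$ have laws $\nu,\nu'$, then
\begin{equation}\label{Pest}
|P*\nu(x)|\le C_P(|x|+\E|Y|),\qquad \|P*\nu-P*\nu'\|_\infty\le C_P\E|Y-Y'|.
\end{equation}
A convex function with $0\le\Psi\le C_\Psi|\cdot|^2$ is $4C_\Psi r$-Lipschitz on $B(0,r)$. Hence
\begin{equation}\label{Psiest}
|\Psi(u+v)-\Psi(u)|\le4C_\Psi(|u|+|v|)|v|.
\end{equation}
Up to Section~\ref{s43}, all constants depend only on $C_D,C_L,C_\Psi,C_P$.

\section{Cheap control property}\label{s3}

Fix an optimal ensemble $X$. We write $\|\cdot\|_a$ for the norm of $L^2(a,T)$. For an event $E\subset\Omega$ we set
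\begin{gather*}
z_t=|X_t|+|U_t|,\qquad g_E(t)=\E[\one_Ez_t],\qquad g=g_\Omega,\\
m(t)=\E|X_t|,\qquad \rho(t)=|X_t|+m(t).
\end{gather*}
The quantities $\|z\|_a$ and $\rho(t)$ depend on the particle, and $\E\rho=2m\le2\rho$.

Let $\tilde X$ be an ensemble that agrees with $X$ outside $E\times(a,T]$, and put $\Delta(t)=\E|\tilde X_t-X_t|$. The particles outside $E$ keep their paths. By \eqref{Pest}, their controls change by at most $C_P\Delta$. Therefore $J(X)\le J(\tilde X)$ and \eqref{Psiest} give
\begin{equation}\label{compare}
\E\Big[\one_E\int_a^T\ell(X,U)-\ell(\tilde X,\tilde U)\,dt\Big]\le C\big(\|g_{E^c}\|_a+\PP(E^c)\|\Delta\|_a\big)\|\Delta\|_a.
\end{equation}
The term that is quadratic in $\Delta$ can be absorbed when $E$ or its complement is small.

\begin{lemma}\label{lem-group}
There is $\pi_0\in(0,1)$ such that, for all $a\in[0,T)$ and all events with $\PP(E)\PP(E^c)\le\pi_0$,
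\begin{equation}\label{group}
\E\big[\one_E\|z\|_a^2\big]\le C\,\E\big[\one_E|X_a|^2\big]+C\,\PP(E)\|g_{E^c}\|_a^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\pi=\PP(E)$, $S=\E[\one_E\|z\|_a^2]$ and $S_0=\E[\one_E|X_a|^2]$. Take $\tilde X_t=e^{-(t-a)}X_a$ on $E\times(a,T]$. There, by \eqref{Pest},
\[
|\tilde U|\le(1+C_P)|\tilde X|+C_P\E[\one_E|\tilde X|]+C_Pg_{E^c}.
\]
So the new cost of $E$ is at most $C(S_0+\pi\|g_{E^c}\|_a^2)$. The Cauchy--Schwarz inequality gives $\|\Delta\|_a^2\le2\pi(S+S_0)$. Since $\ell(X,U)\ge C_Dz^2/2$, inequality \eqref{compare} yields
\[
S\le CS_0+C\pi\|g_{E^c}\|_a^2+C\sqrt{\pi(S+S_0)}\,\|g_{E^c}\|_a+C\pi(1-\pi)(S+S_0).
\]
We apply Young's inequality to the third term and choose $\pi_0$ small. As $S$ is finite, \eqref{group} follows.
\end{proof}

The case $E=\Omega$ is the cheap control inequality of \cite{HZ}. We now apply \eqref{group} first to small groups and then to the bulk of the population.

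\begin{lemma}\label{lem-cheap}
Almost surely, for all $a\in[0,T]$,
\begin{equation}\label{cheap}
\|g\|_a\le Cm(a),\qquad \|z\|_a+\|\dot X\|_a+\|\rho\|_a\le C\rho(a).
\end{equation}
\end{lemma}

\begin{proof}
By continuity in $a$, it suffices to consider a fixed $a$. Since $|\dot X|+\rho\le C(z+g)$, we only have to estimate $z$ and $g$.

If $N<1/\pi_0$, the case $E=\Omega$ gives $\|z\|_a^2\le CN\E|X_a|^2\le CN^2m(a)^2$, which is enough. Otherwise, every event of positive probability contains an event with probability in $(0,\pi_0]$. Applying \eqref{group} to all such events, we obtain
\begin{equation}\label{single}
\|z\|_a\le C\big(|X_a|+\|g\|_a\big)\qquad\text{almost surely.}
\end{equation}
Let $0<\varepsilon\le\pi_0$ and $E=\{|X_a|\le m(a)/\varepsilon\}$, so that $\PP(E^c)\le\varepsilon$. Integrating \eqref{single} over $E^c$ gives
\[
\|g_{E^c}\|_a\le Cm(a)+C\varepsilon\|g\|_a.
\]
On the other hand, \eqref{group} applies to $E$ and gives
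\[
\|g_E\|_a\le\big(\E[\one_E\|z\|_a^2]\big)^{1/2}\le Cm(a)/\varepsilon+C\|g_{E^c}\|_a.
\]
Thus $\|g\|_a\le Cm(a)/\varepsilon+C\varepsilon\|g\|_a$, with $C$ independent of $\varepsilon$. A small fixed $\varepsilon$ gives the bound on $g$, and \eqref{single} then gives the bound on $z$.
\end{proof}

\section{Exponential turnpike property}\label{s4}

We estimate the state and the control of each particle in turn. The resulting uniform bound then allows us to linearize and to identify the optimal rate.

\subsection{Estimate for the solution}

\begin{lemma}\label{lem-state}
There is $\alpha>0$ such that, almost surely, $\rho(t)\le Ce^{-\alpha(t-a)}\rho(a)$ for all $0\le a\le t\le T$.
\end{lemma}

\begin{proof}
By \eqref{cheap}, $|X_t|^2\le|X_a|^2+2\|X\|_a\|\dot X\|_a\le C\rho(a)^2$. Taking the expectation of the square root gives $m(t)\le Cm(a)$. Hence $\rho(t)\le C\rho(a)$ whenever $a\le t$, and so
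\[
(t-a)\rho(t)^2\le C\int_a^t\rho(s)^2ds\le C\rho(a)^2.
\]
For a large fixed $\tau$ we thus have $\rho(a+\tau)\le\rho(a)/2$ whenever $a+\tau\le T$. Iteration proves the claim with $\alpha=(\log2)/\tau$.
\end{proof}

\subsection{Estimate on the control}

We use the time dilation of \cite[Section 4.2]{HZ}, but delay only a part of the population.

\begin{lemma}\label{lem-control}
Almost surely, $|U_s|\le C\rho(s)$ for a.e. $s\in(0,T)$.
\end{lemma}

\begin{proof}
Let $\Lambda=4C_\Psi/C_D$, and let $0<h\le1$ satisfy $s+\Lambda h\le T$. Define
\[
\sigma(t)=\begin{cases}s+(t-s)/\Lambda,& s\le t\le s+\Lambda h,\\ t-(\Lambda-1)h,& s+\Lambda h<t\le T.\end{cases}
\]
For an arbitrary event $E$, take $\tilde X_t=X_{\sigma(t)}$ on $E\times(s,T]$. The displacement $\Theta_t=|X_t-X_{\sigma(t)}|$ is at most $\int_{\max(s,t-\Lambda h)}^t|\dot X|$. Hence $\|\Theta\|_s\le\Lambda h\|\dot X\|_s\le Ch\rho(s)$. It follows that $\|\Delta\|_s\le Ch\,\E[\one_E\rho(s)]$. By \eqref{cheap}, the right-hand side of \eqref{compare} is at most
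\[
Ch\,m(s)\,\E[\one_E\rho(s)]\le Ch\,\E[\one_E\rho(s)^2].
\]

Consider a particle in $E$. For $t>s+\Lambda h$, \eqref{Pest} gives $|\tilde U_t-U_{\sigma(t)}|\le C_P\E\Theta_t$. By \eqref{Psiest} and \eqref{cheap},
\[
\int_{s+\Lambda h}^T\ell(\tilde X,\tilde U)\,dt\le\int_{s+h}^T\ell(X,U)\,dt+Ch\rho(s)^2.
\]
For $s<t<s+\Lambda h$, Lemma~\ref{lem-state} gives $|\tilde X_t|\le C\rho(s)$ and $|\tilde U_t|\le|U_{\sigma(t)}|/\Lambda+C\rho(s)$. Therefore
\[
\int_s^{s+\Lambda h}\ell(\tilde X,\tilde U)\,dt\le\frac{2C_\Psi}{\Lambda}\int_s^{s+h}|U|^2dt+Ch\rho(s)^2.
\]
We insert these bounds into \eqref{compare}. Since $2C_\Psi/\Lambda=C_D/2$, we obtain
\[
\E\Big[\one_E\int_s^{s+h}|U|^2dt\Big]\le Ch\,\E[\one_E\rho(s)^2].
\]
As $E$ is arbitrary, $\int_s^{s+h}|U|^2dt\le Ch\rho(s)^2$ almost surely. This holds simultaneously for all rational $s,h$, and by continuity for all admissible $s,h$. We conclude by letting $h\to0$ at the Lebesgue points of $|U|^2$.
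\end{proof}

\subsection{The turnpike estimate}\label{s43}

In the statements below, bounds on the state hold for all $t$, and bounds on the control hold for a.e. $t$.

\begin{theorem}\label{thm-main}
Let Assumption~\ref{ass1} hold. There are $C,\alpha>0$, depending only on $C_D,C_L,C_\Psi,C_P$, such that for all $N\le\infty$ and $T>0$ every optimal ensemble satisfies, almost surely,
\begin{equation}\label{main}
|X_t-\bar x|+|U_t|\le Ce^{-\alpha(t-a)}\big(|X_a-\bar x|+\E|X_a-\bar x|\big),\qquad0\le a\le t\le T.
\end{equation}
Every solution of $\Q_N$, $N\le\infty$, satisfies for all $p\in[1,\infty]$
\begin{equation}\label{mainW}
\W_p(\mu_t,\delta_{\bar x})+\|U_t\|_{L^p(\Omega)}\le Ce^{-\alpha t}\,\W_p(\mu_0,\delta_{\bar x}).
\end{equation}
For $\Q_\infty$, the norm of the control in \eqref{mainW} is $\|u(t,\cdot)\|_{L^p(\mu_t)}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-state} and \ref{lem-control} give \eqref{main}. For \eqref{mainW}, use Lemma~\ref{lem-rep}, take $L^p(\Omega)$ norms in \eqref{main} with $a=0$, and note that $\W_p(\mu_t,\delta_{\bar x})=\|X_t-\bar x\|_{L^p(\Omega)}$.
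\end{proof}

In particular, if $\mu_0$ is supported in $B(\bar x,R)$, then $\mu_t$ is supported in $B(\bar x,CRe^{-\alpha t})$.

\begin{remark}
The first moment in \eqref{main} cannot be replaced by $(\E|X_a-\bar x|^q)^{1/q}$ with $q<1$. Take $d=1$, $L=x^2$, $\Psi=u^2$ and $P(x)=-x$. The mean and the deviations from it solve separate linear-quadratic problems. They evolve by factors $\phi_0(t)$ and $\phi_1(t)$ independent of $N$, with $\phi_0''=\phi_0$ and $\phi_1''=2\phi_1$. Let one particle start at $1$ and the others at $0$. The others are then displaced by $(\phi_0-\phi_1)/N$, which is not $O(N^{-1/q})$.
\end{remark}

\subsection{The optimal rate}

\begin{assumption}\label{ass2}
For some $\theta\in(0,1]$, $L$ is $C^{2,\theta}$ near $\bar x$, $\Psi$ is $C^{2,\theta}$ near $0$, and $P$ is $C^{1,\theta}$ near $0$.
\end{assumption}

The Hessians $D^2L(\bar x)$ and $D^2\Psi(0)$ are positive definite by Assumption~\ref{ass1}. We define $\lambda>0$ by
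\begin{equation}\label{lambda}
\lambda^2=\min_{\xi\ne0}\frac{\xi\cdot D^2L(\bar x)\xi}{\xi\cdot D^2\Psi(0)\xi}.
\end{equation}

\begin{theorem}\label{thm-rate}
Let Assumptions~\ref{ass1} and \ref{ass2} hold, and let $R>0$.
\begin{itemize}
\item[(a)] There is $C=C(L,\Psi,P,R)$ such that, for all $N\le\infty$ and $T>0$, every optimal ensemble with $|X_0-\bar x|\le R$ satisfies almost surely
\begin{equation}\label{rate}
|X_t-\bar x|+|U_t|\le Ce^{-\lambda t}\big(|X_0-\bar x|+\W_2(\mu_0,\delta_{\bar x})\big).
\end{equation}
In particular, for such data \eqref{mainW} holds with $\alpha=\lambda$ for $2\le p\le\infty$.
\item[(b)] Fix $N\le\infty$ and $t>0$. If $\W_2(\mu_t,\delta_{\bar x})\le K\,\W_2(\mu_0,\delta_{\bar x})$ for all $T\ge t$ and all optimal ensembles with $|X_0-\bar x|\le R$, then $K\ge e^{-\lambda t}$.
\end{itemize}
\end{theorem}

\begin{proof}
After a linear change of coordinates, $D^2\Psi(0)=2I$. Then $\lambda^2$ is the smallest eigenvalue of $Q=\frac12D^2L(0)$. Put $A=DP(0)$ and $\psi=\Psi-|\cdot|^2$. We have
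\begin{equation}\label{taylor}
\begin{gathered}
|L(x)-x\cdot Qx|\le C|x|^{2+\theta},\qquad|P(x)-Ax|\le C|x|^{1+\theta},\\
|\psi(u+v)-\psi(u)|\le C(|u|+|v|)^{1+\theta}|v|.
\end{gathered}
\end{equation}
These bounds follow from Taylor's formula near the origin, and from Assumption~\ref{ass1} and \eqref{Psiest} elsewhere. We set
\[
m_2(t)=\|X_t\|_{L^2(\Omega)},\qquad r(t)=|X_t|+m_2(t),
\]
and use repeatedly that $\|r(t)\|_{L^2(\Omega)}\le2m_2(t)\le2r(t)$.

\emph{Step 1: the linear-quadratic problem.} Let $\Pi_0=Q^{1/2}$, and let $\Pi_1$ be the positive definite solution of the Riccati equation $A^\top\Pi_1+\Pi_1A+Q=\Pi_1^2$. It exists because $Q>0$ and $(A,I)$ is controllable. Put $M_0=-\Pi_0$ and $M_1=A-\Pi_1$. Then
\[
M_1^\top\Pi_1+\Pi_1M_1=-Q-\Pi_1^2\le-\lambda^2I-\Pi_1^2\le-2\lambda\Pi_1.
\]
Hence $|e^{tM_0}|+|e^{tM_1}|\le Ce^{-\lambda t}$, whatever $A$ is. For a random vector $Y$ define
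\begin{align*}
\M Y&=M_1Y+(M_0-M_1)\E Y,\\
V(Y)&=\E[Y\cdot\Pi_1Y]+\E Y\cdot(\Pi_0-\Pi_1)\E Y.
\end{align*}
Since $e^{t\M}Y=e^{tM_0}\E Y+e^{tM_1}(Y-\E Y)$, we have
\begin{equation}\label{semigroup}
|e^{t\M}Y|\le Ce^{-\lambda t}(|Y|+\E|Y|).
\end{equation}
For any ensemble, put $W=\dot X-\M X$ and
\[
q_t=\int\big(P(X_t-y)-A(X_t-y)\big)\,d\mu_t(y),
\]
so that $U+q=\dot X-A(X-\E X)$. Completing the square separately for $\E X$ and $X-\E X$ gives
\begin{equation}\label{square}
\E\int_a^T\ell(X,U)\,dt=V(X_a)-V(X_T)+\E\|W\|_a^2+\E\int_a^T\mathcal R\,dt,
\end{equation}
where $\mathcal R=L(X)-X\cdot QX+\psi(U)-q\cdot(2U+q)$.

\emph{Step 2: comparison on an event.} Let $X$ be optimal. Fix $a$ and an event $E$, and write $r=r(a)$ and $\varepsilon=\|r\|_{L^\infty(\Omega)}$. Theorem~\ref{thm-main} gives $\varepsilon\le CRe^{-\alpha a}$. For $t\ge a$ put
\[
Z_t=X_t-e^{(t-a)\M}X_a,\qquad\tilde X=X-\one_EZ,\qquad\kappa(t)=e^{-\min(\alpha,\lambda)(t-a)}.
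\]
By \eqref{main} and \eqref{semigroup}, the quantities $X,\tilde X,U,\tilde U,q,\tilde q$ are bounded by $C\kappa r$. By \eqref{taylor}, also $|q|+|\tilde q|\le C\varepsilon^\theta\kappa r$. So on $E$ we have $|\mathcal R|+|\tilde{\mathcal R}|\le C\varepsilon^\theta\kappa^2r^2$. On $E^c$ we have $\tilde X=X$ and
\[
|\tilde U-U|\le C\kappa\,\E[\one_Er],\qquad|\tilde q-q|\le C\varepsilon^\theta\kappa\big(\PP(E)r+\E[\one_Er]\big).
\]
Hence $|\tilde{\mathcal R}-\mathcal R|\le C\varepsilon^\theta\kappa^2r\big(\PP(E)r+\E[\one_Er]\big)$ on $E^c$. Altogether,
\[
\E|\tilde{\mathcal R}-\mathcal R|\le C\varepsilon^\theta\kappa^2\,\E[\one_Er^2].
\]
The formula for $V$ gives $|V(\tilde X_T)-V(X_T)|\le C\kappa(T)^2\E[\one_Er^2]$. Optimality and \eqref{square} now yield
\begin{equation}\label{defect}
\E\|W\|_a^2\le\E\|\tilde W\|_a^2+C\eta_a^2\,\E[\one_Er^2],\qquad\eta_a^2=\varepsilon^\theta+\kappa(T)^2.
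\end{equation}

\emph{Step 3: the defect of one particle.} We have $\dot Z=\M Z+W$ and $Z_a=0$. Therefore
\[
\tilde W=\one_{E^c}W+(M_0-M_1)\big(\E[\one_EZ]-\one_E\E Z\big).
\]
For $E=\Omega$ this vanishes. So \eqref{defect}, Duhamel's formula and \eqref{semigroup} give
\begin{equation}\label{meandefect}
\E\|W\|_a^2+\E\|Z\|_a^2+\sup_{t\ge a}\E|Z_t|^2\le C\eta_a^2m_2(a)^2.
\end{equation}
For general $E$, we expand $|\tilde W|^2$ in \eqref{defect} and cancel $\E[\one_{E^c}\|W\|_a^2]$. This gives
\begin{align*}
\E[\one_E\|W\|_a^2]\le{}&C\big(\E\|W\|_a+\E\|Z\|_a\big)\E[\one_E\|Z\|_a]\\
&+C\PP(E)\E\|Z\|_a^2+C\eta_a^2\E[\one_Er^2].
\end{align*}
By \eqref{meandefect} and $\|Z\|_a\le Cr$, the right-hand side is at most $C(\eta_a+\eta_a^2)\E[\one_Er^2]$. Since $\eta_a$ is bounded and $E$ is arbitrary,
\begin{equation}\label{onedefect}
\|W\|_a\le C\eta_a^{1/2}r(a)\qquad\text{almost surely.}
\end{equation}

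\emph{Step 4: conclusion.} For an integer $n\le T$ we have $X_n=e^{n\M}X_0+\int_0^ne^{(n-t)\M}W_t\,dt$. We use \eqref{semigroup}, apply \eqref{onedefect} with $a=k$ on each interval $[k,k+1]$, and add the $L^2(\Omega)$ norm of the resulting inequality. This gives
\[
e^{\lambda n}r(n)\le Cr(0)+C\sum_{k=0}^{n-1}\eta_k^{1/2}e^{\lambda k}r(k).
\]
Since $\eta_k^{1/2}\le C(e^{-ck}+e^{-c(T-k)})$ for some $c>0$, the sum $\sum_{k\le T}\eta_k^{1/2}$ is bounded independently of $T$. The discrete Gronwall inequality gives $r(n)\le Ce^{-\lambda n}r(0)$. Now \eqref{main} with $a=\lfloor t\rfloor$ proves (a).

For (b), let all particles start at $s\xi$, where $Q\xi=\lambda^2\xi$ and $\xi\ne0$. Then $e^{t\M}X_0=se^{-\lambda t}\xi$. As $s\to0$ and $T\to\infty$, we have $\eta_0\to0$. By \eqref{meandefect}, $X_t/s\to e^{-\lambda t}\xi$ in $L^2(\Omega)$. This convergence does not depend on the choice of coordinates, and it proves (b).
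\end{proof}

\section{Lipschitz feedback controls}\label{s5}

We turn to $\Q_N^\F$, the problems studied in \cite{HZ}. For compactly supported data they have solutions by \cite{FS}. We identify a solution with the ensemble of its characteristics. A single particle can no longer be redirected freely, so Lemma~\ref{lem-group} is not available. The first estimate below is that of \cite{HZ}. We include the proof to check that the comparison controls lie in $\F$.

\begin{lemma}\label{lem-F}
Let $C_B\ge(2C_P+1)(2+|\bar x|)$. There are $C,c>0$, independent of $N\le\infty$, $T$ and the initial data, such that every solution of $\Q_N^\F$ satisfies
\[
m_2(t)\le Ce^{-ct}m_2(0),\qquad|U_t|\le Cr(t),\qquad r(t)\le e^{Ct}r(0).
\]
\end{lemma}

\begin{proof}
The feedback $-(2C_P+1)x$ lies in $\F$. By \eqref{Pest}, it makes $m_2$ decay at least like $e^{-t}$. Using it after time $a$ shows that $\E\|z\|_a^2+\E\|\dot X\|_a^2\le Cm_2(a)^2$. The proof of Lemma~\ref{lem-state}, with $m_2$ in place of $\rho$, gives $m_2(t)\le Ce^{-c(t-a)}m_2(a)$.

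Suppose that $m_2(s)<1$. For $E=\Omega$, the delayed ensemble in the proof of Lemma~\ref{lem-control} is generated by
\[
\Lambda^{-1}u(\sigma(t),\cdot)-(1-\Lambda^{-1})P*\mu_{\sigma(t)}
\]
on $[s,s+\Lambda h]$, and by $u(\sigma(t),\cdot)$ afterwards. For small $h$ this feedback lies in $\F$. Its cost after $s+\Lambda h$ is at most the original cost after $s+h$. On $[s,s+\Lambda h]$ its cost is at most $\frac{C_D}2\E\int_s^{s+h}|U|^2dt+Chm_2(s)^2$. Hence $\|U_s\|_{L^2(\Omega)}\le Cm_2(s)$ for a.e. such $s$, and
\[
|U_s|\le\E|U_s|+C_B\big(|X_s|+m(s)\big)\le Cr(s).
\]
If $m_2(s)\ge1$, then $|U_s|\le C_B(1+|\bar x|+|X_s|)\le Cr(s)$ directly. Thus $|\dot X|\le Cr$, and Gronwall's inequality gives the last claim.
\end{proof}

For general costs, the mean-square decay cannot be improved to uniform particle-wise decay. The following result is proved in Appendix~\ref{appB}.

\begin{proposition}\label{prop-counter}
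Let $d=2$, $\bar x=0$, $P=0$ and $\Psi(u)=|u|^2$. There is a function $L$ satisfying Assumption~\ref{ass1} with the following property. For every sufficiently large $C_B$ and every $t_*>0$, there are $N$, $T>t_*$ and initial positions in $B(0,2)$ such that every solution of $\Q_N^\F$ has a particle with $|x_i(t)|\ge1/2$ on $[0,t_*]$.
\end{proposition}

This obstruction disappears for the model problem of \cite{GHS} with a smooth radial kernel.

\begin{assumption}\label{ass3}
$L(x)=|x-\bar x|^2$, $\Psi(u)=\gamma|u|^2$ with $\gamma>0$, and $P(x)=H(x)x$. The function $H\in C^3(\R^d;\R)$ is radial, and $(1+|x|)^k|D^kH(x)|$ is bounded for $0\le k\le3$.
\end{assumption}

Examples are $H(x)=K(1+|x|^2)^{-\nu}$ with any $K\in\R$ and $\nu\ge0$, and all smooth radial functions with compact support. Assumption~\ref{ass3} implies Assumptions~\ref{ass1} and \ref{ass2}, with $\lambda=\gamma^{-1/2}$.

The next lemma, proved in Appendix~\ref{appA}, shows that the Lipschitz constraint is inactive once the first moment is small. It is essential that $\varepsilon_0$ and $B_0$ do not depend on the size of the support. Lipschitz regularity of mean-field optimal controls under a coercivity condition was proved earlier by Bonnet and Rossi \cite{BR}.

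\begin{lemma}\label{lem-lip}
Let Assumption~\ref{ass3} hold. There are $\varepsilon_0,B_0>0$, and for every $R>0$ a time $T_0(R)$, with the following property. If $N\le\infty$, $C_B\ge B_0$ and $T\ge T_0(R)$, then every optimal ensemble with $m(0)\le\varepsilon_0$ and $|X_0|\le R$ satisfies $U_t=u(t,X_t)$ for some $u\in\F$.
\end{lemma}

\begin{theorem}\label{thm-F}
Let Assumption~\ref{ass3} hold. There is $B_*=B_*(H,\gamma,\bar x)$ with the following property. For all $C_B\ge B_*$ and $R>0$ there is a constant $C$, independent of $N\le\infty$ and $T$, such that every solution of $\Q_N^\F$ with $|X_0-\bar x|\le R$ satisfies almost surely
\[
|X_t-\bar x|+|u(t,X_t)|\le Ce^{-t/\sqrt\gamma}\big(|X_0-\bar x|+\W_2(\mu_0,\delta_{\bar x})\big).
\]
The rate is optimal in the sense of Theorem~\ref{thm-rate}(b).
\end{theorem}

\begin{proof}
Let $B_*$ be the larger of the thresholds in Lemmas~\ref{lem-F} and \ref{lem-lip}. By Lemma~\ref{lem-F}, there are $t_0$ and $R'$, independent of $N$ and $T$, such that $m(t_0)\le\varepsilon_0$ and $|X_{t_0}|\le R'$ whenever $T\ge t_0$. The same lemma proves the estimate for $t\le t_0+T_0(R')$. We may therefore assume that $T>t_0+T_0(R')$.

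Consider the unconstrained problem on $[t_0,T]$, starting from the state at time $t_0$. By Lemma~\ref{lem-rep} it has a solution, and by Lemma~\ref{lem-lip} this solution is generated by a feedback in $\F$. Switching to this feedback at time $t_0$ is admissible and cannot lower the cost. So the restriction of $X$ to $[t_0,T]$ is itself an optimal ensemble. Theorem~\ref{thm-rate}(a) gives $z_t\le Ce^{-\lambda(t-t_0)}r(t_0)$, and $r(t_0)\le e^{Ct_0}r(0)$ completes the estimate.

For small data and long horizons we can take $t_0=0$. The proof of Theorem~\ref{thm-rate}(b) then applies without change.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem-lip}}\label{appA}

We divide the cost by $\gamma$, so that $\ell=\lambda^2|x|^2+|u|^2$. Constants in this proof do not depend on $R$, $N$ or $T$. Write $\jb x=1+|x|$ and
\[
\beta=\sqrt{H^2+\lambda^2},\qquad b(x)=-\beta(x)x,\qquad w=b-P.
\]
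The field $w$ is radial and points inwards. Hence $w=-\frac12\nabla v$ with $0\le v\le C|x|^2$. Since $|b|^2=|P|^2+\lambda^2|x|^2$, every curve satisfies
\begin{equation}\label{calib}
\lambda^2|x|^2+|\dot x-P(x)|^2+\frac{d}{dt}v(x)=|\dot x-b(x)|^2.
\end{equation}
Let $\Phi_t$ be the flow of $b$. Its derivative stretches the radial direction by $|b(\Phi_tx)|/|b(x)|$ and the tangential directions by $|\Phi_tx|/|x|$. Therefore $|D\Phi_t|\le Ce^{-\lambda t}$.

For $k\le3$, the $k$-th derivatives of $P,b,w$ are bounded by $C\jb x^{1-k}$. For $F\in\{DP,D^2P,Db\}$ it follows that
\begin{equation}\label{symbol}
|F(x)-F(x')|\le C|x-x'|/\jb x.
\end{equation}
Indeed, use the mean value theorem if $|x-x'|\le\jb x/2$, and the boundedness of $F$ otherwise. Consequently, $f_t=P*\mu_t-P$ satisfies
\begin{equation}\label{fbound}
|f_t(x)|+\jb x\big(|Df_t(x)|+|D^2f_t(x)|\big)\le Cm(t)\le C\varepsilon_0.
\end{equation}
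The same argument then gives \eqref{symbol} for $F=Df_t$.

\emph{Step 1: optimality conditions.} The functional $J$ is G\^ateaux differentiable on $L^2(\Omega;H^1)$. Its Euler--Lagrange equation reads, almost surely,
\begin{equation}\label{EL}
\dot U=\lambda^2X-D(P*\mu_t)(X)^\top U+\Gamma_t(X),\qquad U_T=0,
\end{equation}
where $\Gamma_t(x)=\E[DP(X_t-x)^\top U_t]$. Differentiating $|b|^2=|P|^2+\lambda^2|x|^2$ and using the symmetry of $Dw$ gives $DP^\top w+Dw\,b=\lambda^2x$. Hence $y=U-w(X)$ satisfies
\begin{equation}\label{system}
\dot X=b(X)+y+f_t(X),\qquad\dot y=-(Db+Df_t)(X)^\top y+h_t(X),
\end{equation}
with $h_t=\Gamma_t-Df_t^\top w-Dw\,f_t$. By \eqref{fbound} and Lemma~\ref{lem-control}, $|Dh_t|\le Cm(t)\le C\varepsilon_0$.

\emph{Step 2: $y$ is small.} Apply \eqref{compare} with $\tilde X_t=\Phi_{t-a}(X_a)$ on an arbitrary event $E$. By \eqref{cheap}, its right-hand side is at most $Cm(a)\E[\one_E\rho(a)]$. Replacing $P*\mu_t$ and $P*\tilde\mu_t$ by $P$ changes the old and the new cost of a particle by at most $Cm(a)\rho(a)$. Thus \eqref{calib} gives $\|\dot X-b(X)\|_a^2\le Cm(a)\rho(a)+v(X_T)$ almost surely. By \eqref{fbound} and \eqref{cheap},
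\[
\|y\|_a^2\le Cm(a)\rho(a)+C|X_T|^2.
\]
By continuity this holds for all $a$ simultaneously. Moreover, \eqref{EL} and \eqref{cheap} give $\|\dot y\|_a\le C\rho(a)$, and
\[
|y_a|^2\le|w(X_T)|^2+2\|y\|_a\|\dot y\|_a.
\]
Here $m(a)\le C\varepsilon_0$, $\rho(a)\le C\jb{X_a}$ and $|X_T|\le CRe^{-\alpha T}$. Given $\eta\in(0,1)$, we can therefore choose $\varepsilon_0\le\eta$ independently of $R$, and then $T_0(R)$, such that almost surely
\begin{equation}\label{ysmall}
|y_t|\le\eta\jb{X_t}\qquad\text{for all }t\in[0,T].
\end{equation}

\emph{Step 3: an invariant cone.} Let $(X,y)$ and $(X',y')$ be the paths of two particles outside the exceptional null set. Put $\xi=X-X'$ and $\zeta=y-y'$. By \eqref{symbol}, \eqref{fbound}, \eqref{system} and \eqref{ysmall},
\begin{equation}\label{diff}
\dot\xi=b(X)-b(X')+\zeta+O(\eta|\xi|),\qquad\dot\zeta=-Db(X)^\top\zeta+O\big(\eta(|\xi|+|\zeta|)\big).
\end{equation}
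Fix $\tau$ with $|D\Phi_\tau|\le1/4$. For $A_s=Db(\Phi_sx)$, the solutions of
\begin{equation}\label{linear}
\dot\xi=A_s\xi+\zeta,\qquad\dot\zeta=-A_s^\top\zeta
\end{equation}
satisfy $|\xi_\tau|\le\frac14|\xi_0|+K|\zeta_0|$ and $|\zeta_\tau|\ge4|\zeta_0|$, with $K\ge1$ independent of $x$. We claim that, for small $\eta$, the difference of two particles satisfies
\begin{equation}\label{cone}
K|\zeta_{t+\tau}|\le|\xi_{t+\tau}|\quad\Longrightarrow\quad K|\zeta_t|\le|\xi_t|.
\end{equation}

If $|\xi_t|\ge\sqrt\eta\jb{X_t}$, then \eqref{ysmall} gives $|\zeta_t|\le3\sqrt\eta|\xi_t|$, which suffices. Otherwise, note that both particles solve $\dot x=b(x)+O(\eta\jb x)$. By Gronwall's inequality, at time $t+s$ with $0\le s\le\tau$ they are within $C\sqrt\eta\jb{X_t}$ of $\Phi_s(X_t)$. Also $\jb{X_t}\le C\jb{\Phi_s(X_t)}$. By \eqref{symbol}, the system \eqref{diff} then differs from \eqref{linear} with $x=X_t$ by $O(\sqrt\eta(|\xi|+|\zeta|))$. So the hypothesis of \eqref{cone} implies
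\[
4K|\zeta_t|\le\tfrac14|\xi_t|+K|\zeta_t|+C\sqrt\eta\,(|\xi_t|+|\zeta_t|).
\]
This proves \eqref{cone} for small $\eta$.

\emph{Step 4: the terminal layer.} Let $\beta_0=\beta(0)$ and $\vartheta=(\beta_0+H(0))/(2\beta_0)\in(0,1)$. Fix $\tau_1\ge0$ with $4K\beta_0e^{-2\beta_0\tau_1}\le1-\vartheta$. It does not depend on $\eta$. By Theorem~\ref{thm-main}, after increasing $T_0(R)$ all particles lie in $B(0,\eta)$ during $[T-\tau_1-\tau,T]$. On this interval, \eqref{diff} is an $O(\eta)$ perturbation of \eqref{linear} with $A_s=-\beta_0I$. The condition $U_T=0$ gives $\zeta_T=2\beta_0\vartheta\xi_T+O(\eta|\xi_T|)$. Hence, for $0\le s\le\tau_1+\tau$,
\begin{align*}
\zeta_{T-s}&=2\beta_0\vartheta e^{-\beta_0s}\xi_T+O(\eta|\xi_T|),\\
\xi_{T-s}&=\big((1-\vartheta)e^{\beta_0s}+\vartheta e^{-\beta_0s}\big)\xi_T+O(\eta|\xi_T|).
\end{align*}
We now fix $\eta$ small. Then $|\zeta|\le C|\xi|$ on the whole interval, and $K|\zeta|\le|\xi|$ on $[T-\tau_1-\tau,T-\tau_1]$. By \eqref{cone}, the latter bound extends to $[0,T-\tau_1]$. Since $w$ is Lipschitz, there is a constant $B_1$ with
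\[
|U_t-U_t'|\le B_1|X_t-X_t'|\qquad\text{on }[0,T].
\]

Finally, choose a countable family $(X^n,U^n)$ of particle paths that is dense, in the uniform norm, among all non-exceptional paths. Define $u$ componentwise by
\[
u_j(t,x)=\inf_n\big(U_{t,j}^n+B_1|x-X_t^n|\big).
\]
This field is Borel and $\sqrt dB_1$-Lipschitz in $x$, and $u(t,X_t)=U_t$ almost surely. Moreover, $|u(t,0)|\le\E|U_t|+\sqrt dB_1m(t)\le C$. Thus $u\in\F$ if $C_B\ge B_0:=C+\sqrt dB_1(1+|\bar x|)$.\qed

\section{Proof of Proposition \ref{prop-counter}}\label{appB}

The cost will have a point from which two optimal routes leave in opposite directions. Heavy groups of particles separate there as fast as the Lipschitz bound allows, and this holds back the lighter groups between them.

\emph{Step 1: the cost.} Let $\Sigma$ be a smooth simple closed curve that is symmetric about the vertical axis, meets it at $0$ and $x_*=(0,1)$, and is horizontal near these two points. For $x$ near $\Sigma$, let $s(x)\in[0,l]$ be the length of the shorter arc from $0$ to the projection of $x$ on $\Sigma$. Choose a smooth $\phi$ with $\phi(s)=s^2$ near $0$, $\phi'>0$ on $(0,l]$ and $\phi'=2$ near $l$. Let $\chi\ge0$ be a smooth cutoff that depends only on the distance to $\Sigma$, equals $1$ near $\Sigma$, and is supported in a thin tubular neighbourhood. Put
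\[
v=\chi\,\phi(s),\qquad w=-\tfrac12\nabla v,\qquad L=|w|^2+\operatorname{dist}(\cdot,\Sigma)^2.
\]
On the vertical axis we take the value of $w$ from the right. By symmetry, $L$ is continuous. It equals $|x|^2$ near $0$, is positive elsewhere and grows quadratically, so Assumption~\ref{ass1} holds. Also $0\le v\le C|x|^2$, and every $H^1$ curve satisfies
\begin{equation}\label{waste}
\int_0^TL(x)+|\dot x|^2dt=v(x(0))-v(x(T))+\int_0^T|\dot x-w(x)|^2+\operatorname{dist}(x,\Sigma)^2dt.
\end{equation}
Fix an open square in $B(x_*,1/2)$, centred at $x_*$, so small that $w=\pm e_1$ on its open right and left halves $S^\pm$.

\emph{Step 2: the reference motion.} Let $B=C_B$ be large, $h=(\log2)/B$ and $nh\ge t_*$. For $k=1,\dots,n$, place a fraction $p_k$ of the particles at each of the two points $x_*\pm2^{-k}B^{-1}e_1$. Coincident particles move together, and we call their two paths $x_k^\pm$ the pair $k$.

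On $\Sigma$, define $u^*=Bx_1e_1$ on the segment $\{x_*+x_1e_1:|x_1|\le1/B\}$ and $u^*=w$ elsewhere. For large $B$ this map is $B$-Lipschitz, and it vanishes at $0$. By Kirszbraun's theorem it extends to a field in $\F$. Under this field, pair $k$ has velocities $\pm a_ke_1$ with $a_k(t)=2^{-k}e^{Bt}$ until time $kh$. Afterwards it follows $w$ along $\Sigma$.

For any feedback in $\F$ and $T>nh$, define
\[
\mathcal E_k=\int_0^{kh}\Big(\sum_\pm|\dot x_k^\pm-w(x_k^\pm)|^2-2(1-a_k)^2\Big)dt\ \ge-2nh.
\]
Comparing an optimal feedback with $u^*$ and using \eqref{waste} and Lemma~\ref{lem-F}, we get
\begin{equation}\label{excess}
\sum_{k=1}^np_k\mathcal E_k\le\E v(X_T)\le Ce^{-2cT}.
\end{equation}

\emph{Step 3: each pair holds back the next.} Call pair $k$ \emph{good} if $x_k^\pm(t)\in S^\pm$ for all $t\le kh$. The Lipschitz bound and Gronwall's inequality give $|\dot x_k^+-\dot x_k^-|\le2a_k$. Hence, while $x_k^\pm\in S^\pm$ and $t\le kh$, the integrand of $\mathcal E_k$ equals
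\begin{equation}\label{proj}
\sum_\pm|\dot x_k^\pm\mp a_ke_1|^2+2(1-a_k)\big(2a_k-(\dot x_k^+-\dot x_k^-)\cdot e_1\big)\ \ge\ \sum_\pm|\dot x_k^\pm\mp a_ke_1|^2.
\end{equation}
In particular, $\mathcal E_k\ge0$ for good pairs.

We claim that there is $c_*\in(0,1/(2B)]$, depending only on $n$ and $B$, with the following property. Suppose that pair $k$ is not good, and that either $k=1$ or pair $k-1$ is good with $\mathcal E_{k-1}\le c_*$. Then $\mathcal E_k\ge1/(2B)$.

Let $k\ge2$. By \eqref{proj}, pair $k-1$ is within $\sqrt{nhc_*}$ of its reference motion on $[0,(k-1)h]$. Moreover,
\[
|x_k^+(t)-x_{k-1}^\pm(t)|\le e^{Bt}|x_k^+(0)-x_{k-1}^\pm(0)|,
\]
so $x_k^+(t)$ lies in two closed balls. When their centres are in the reference positions, the balls meet only at the reference position of $x_k^+(t)$. The same holds for $x_k^-$. By compactness, pair $k$ is uniformly as close as we wish to its reference motion on $[0,(k-1)h]$ if $c_*$ is small. In particular, it stays in $S^\pm$ on this interval and ends within $1/(4B)$ of $x_*\pm e_1/(2B)$. This is also true for $k=1$. By \eqref{proj}, the interval contributes a nonnegative amount to $\mathcal E_k$.

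Since pair $k$ is not good, one of its members, say $x_k^+$, first leaves its half square after a further time $t'\le h$. During this time $w=e_1$, and
\[
\Big|\int(\dot x_k^+-e_1)\,dt\Big|\ge\frac1{4B}+t'.
\]
For an exit through the axis this follows from the first component. For the other sides it holds because $B$ is large. By the Cauchy--Schwarz inequality, $\int|\dot x_k^+-w|^2dt\ge1/B$. On $[(k-1)h,kh]$ we have $1/2\le a_k\le1$, so the subtracted term contributes at most $h/2<1/(2B)$. The claim follows.

\emph{Step 4: the masses.} Choose rational $p_1>\dots>p_n>0$ with $2\sum_kp_k=1$ and
\[
2nh\sum_{i>j}p_i\le c_*p_j/2\qquad\text{for all }j,
\]
and let $N$ be a common denominator. Suppose that some pair of an optimal solution is not good, and let $k$ be the first one. By Step 3, there is $j\in\{k-1,k\}$ with $\mathcal E_j\ge c_*$ and $\mathcal E_i\ge0$ for all $i<j$. Then $\sum_ip_i\mathcal E_i\ge c_*p_n/2$, which contradicts \eqref{excess} for large $T$. So all pairs are good. In particular, $|x_n^\pm(t)|\ge1/2$ for $t\le nh$.\qed

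\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{BJ} E. Bayraktar and J. Jian. Ergodicity and turnpike properties of linear-quadratic mean field control problems. arXiv:2502.08935.

\bibitem{BR} B. Bonnet and F. Rossi. Intrinsic Lipschitz regularity of mean-field optimal controls. arXiv:1908.04183.

\bibitem{BCST} B. Bonnet-Weill, G. Colombo, D. Shishmintsev and E. Tr\'elat. Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems. arXiv:2603.23303.

\bibitem{CLOS} G. Cavagnari, S. Lisini, C. Orrieri and G. Savar\'e. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. \emph{J. Differential Equations} 322, 2022.

\bibitem{CZ} A. Cohen and A. Zitridis. Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906.

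\bibitem{EGPZ} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin and E. Zuazua. Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity} 35, 2022.

\bibitem{FS} M. Fornasier and F. Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.} 20, 2014.

\bibitem{Giusti} E. Giusti. \emph{Direct Methods in the Calculus of Variations}. World Scientific, 2003.

\bibitem{GHS} M. Gugat, M. Herty and C. Segala. The turnpike property for mean-field optimal control problems. arXiv:2303.02005.

\bibitem{HZ} M. Herty and Y. Zhou. Exponential turnpike property for particle systems and mean-field limit. arXiv:2406.17127.

\bibitem{HZ2} M. Herty and Y. Zhou. Turnpike property for hierarchical optimal control problems: from particle systems to hydrodynamic equations. arXiv:2510.15401.

\bibitem{TZ} E. Tr\'elat and E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. \emph{J. Differential Equations} 258:81--114, 2015.

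\bibitem{TZsurvey} E. Tr\'elat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

\end{thebibliography}

\end{document}
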